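# Hiding an Entire Markov Chain Trajectory in Online Counts: Subpolynomial Error and Its Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic and web services publish, at each of $n$ time steps, how many users occupy each of $d$ zones. Hiding a user's whole trajectory in these counts with differential privacy forces error of order $\sqrt n$. We show that much less suffices when the protected user follows a time-homogeneous Markov chain, independently of the other users. The mechanism does not know the chain, and no mixing assumption is made. The adversary knows the chain, the trajectories of all other users, and $b$ states of the user's own trajectory.

Take $\epsilon=1$, $\delta=1/n$ and $d=n^{o(1)}$. Suppose that the chain has $n^{o(1)}$ states, or is reversible with stationary probabilities at least $\exp(-n^{o(1)})$. Suppose also that each known state has probability at least $\exp(-n^{o(1)})$ given the previous one. Then our online mechanism hides the user's participation with error $\sqrt{b+1}\;n^{o(1)}$, and the exponent of $b$ is optimal. It adds data-independent noise whose cumulants are random at every time scale. Additive Gaussian noise, with any fixed covariance, needs standard deviation $\Omega(n^{1/4})$.

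The subpolynomial factor is unavoidable. For $(\log n)^3\le d\le n^{1/100}$, with the other parameters in a stated range, the least error of any mechanism that is accurate for all population sizes is $\exp\big(\Theta(\sqrt{\log n\,\log d})\big)$. The results are asymptotic, and the constants are large.

## 1 Introduction

A Markov chain is a standard description of how a person moves through a city or a website. The same description is available to an adversary. A few known points identify most people in mobility data (de Montjoye et al., 2013), and published zone counts can reveal who contributed to them (Pyrgelis et al., 2018; Guan et al., 2024).

Benvenuti and Hale (2026) privatize Markov chain trajectories online. They assume that the chain is known, and they measure differences between trajectories by negative log-probabilities. Their guarantee covers two trajectories whose total distance is at most a parameter $\rho$. It does not cover differences that persist for the whole horizon, such as a different daily routine or the absence of the user. User-level differential privacy covers these, but it forces error $\Omega(\sqrt n)$ over $n$ steps even when only counts are published. That cost pays for an adversary who already knows all $n$ states of the user.

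In this paper we ask what it costs to hide a whole trajectory from an adversary who knows the user's chain and only some of the user's states. We call these known states *sightings*. We publish counts rather than individual trajectories, and we require the output to have nearly the same law with and without the user. This hides the user's participation and transition matrix, along with any small set of plausible states.

The difficulty is that a long release lets the adversary estimate very weak statistics. Noise can hide the user's mean, but the user also changes the variance of the output. A random noise variance hides that change. However, a slow component of the chain can modulate the variance over time, and the modulation has statistics of its own. Our mechanism randomizes this entire hierarchy. Our lower bound shows that an adversary can exploit the same hierarchy against any mechanism.

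Our contributions are as follows. Here $\epsilon=1$ and $\delta=1/n$. The parameter $\kappa$ bounds the number of states, or $\log(1/\pi_{\min})$ for a reversible chain, and $\rho$ bounds the surprise of each sighting in nats.

- We give an online mechanism with error $\sqrt{b+1}\;n^{o(1)}$ against $b$ sightings, whenever $d,\kappa,\rho=n^{o(1)}$ (Mechanism 1, Theorem 1).
- We show that every mechanism that is accurate for all population sizes has error at least $\exp(\frac1{12}\sqrt{\log n\log d})$, even offline and with no sightings. This holds for large $n$, $(\log n)^3\le d\le n^{1/100}$ and $\kappa\ge\sqrt{\log n}$. When $\kappa,\rho,b\le d$, it matches Theorem 1 up to the constant in the exponent (Theorem 2, Corollary 1).
- We show that, for $d\ge2$ and $b,\kappa\le n$, errors of order $\sqrt b$ and $\sqrt\kappa$ are necessary. We also show that additive Gaussian noise needs standard deviation $\Omega(n^{1/4})$ (Theorem 3).

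### 1.1 Related work

Chen et al. (2023), Benvenuti et al. (2026), and Benvenuti and Hale (2026) release one private trajectory that is feasible for a given chain. We take from the last of these the online setting, the adversary's knowledge of the chain, and the use of surprise to delimit what is protected. We differ in two ways. First, we release counts. Second, we protect the whole trajectory and the chain that generates it.

Our privacy definition is in the style of Pufferfish privacy (Kifer and Machanavajjhala, 2014) and coupled-worlds privacy (Bassily et al., 2013). The Markov quilt mechanism of Song et al. (2017) hides single states, with noise that grows with the mixing time. Cao et al. (2019) quantify the leakage of continually released counts under Markov correlations.

Kawamoto and Murakami (2019), Chen and Ohrimenko (2023), and Deng and Vidyashankar (2026) hide the law that generates the data. The general-purpose additive mechanisms in this literature calibrate noise to a transport distance. In our problem the presence of a user moves the counts by $n$ in $\ell_1$ and by $\sqrt n$ in $\ell_2$, so such a calibration gives polynomial error. For user-level differential privacy, square-root lower bounds are well known (Bun et al., 2014).

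The earlier idea closest to our mechanism is due to Takbiri et al. (2019). They protect users with i.i.d. data by drawing the noise level at random. They show that this method is insufficient for Markov chains, and they ask how it should be modified. Their setting is the matching of anonymized traces, so our results do not answer that question as posed.

Several tools that we use are classical. These are dyadic decompositions for continual release (Dwork et al., 2010; Chan et al., 2011), Lévy's midpoint construction, the Gram–Charlier formula for changing cumulants, and Auerbach bases. The lower bound uses symmetrization as in Maurey's empirical method, and projection onto the span of sampled vectors (Frieze et al., 2004).

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, $e_i$ for a standard basis vector, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. For a real power series $u(z)=\sum_\alpha u_\alpha z^\alpha$ in finitely many variables, $\|u\|=\sum_\alpha|u_\alpha|$. This norm is submultiplicative. The map $\mathrm{clip}_c$ projects each entry of an array onto $[-c,c]$.

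## 2 Background and Problem Statements

This section defines the user model and the privacy requirement, then states the problems.

### 2.1 Markov Chains

A user is described by a finite, time-homogeneous Markov chain $M=(\mathcal S,P,p_0)$ with states $Y_0,Y_1,\dots$, and by a zone map $f:\mathcal S\to[d]$. The user's *record* is
$$X=(e_{f(Y_t)})_{0\le t<n}\in\mathbb R^{n\times d}.$$
The map $f$ need not be injective, so hidden Markov models are included.

**Definition 1 (Complexity).** A chain has *complexity at most $\kappa$* if either $|\mathcal S|\le\kappa$, or $P$ is reversible with respect to a probability vector $\pi$ with $\min_y\pi(y)\ge e^{-\kappa}$.

In both cases $|\mathcal S|\le e^\kappa$. The chain may be reducible or periodic, and $p_0$ is arbitrary.

**Definition 2 (Sightings).** A set of $b$ sightings is an event $\mathcal E=\{Y_{t_1}=y_1,\dots,Y_{t_b}=y_b\}$ with $0\le t_1<\dots<t_b<n$. It is *$\rho$-plausible* if
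$$\mathbb P(Y_{t_1}=y_1)\ge e^{-\rho}\qquad\text{and}\qquad P^{\,t_{i+1}-t_i}(y_i,y_{i+1})\ge e^{-\rho}\quad\text{for all }i<b.$$
The empty set of sightings is the sure event, and it is $\rho$-plausible.

The user's actual states at $b$ fixed times are $\rho$-plausible except with probability at most $be^{\kappa-\rho}$.

### 2.2 Privacy

A *dataset* $D$ is a finite multiset of elements of $\{e_1,\dots,e_d\}^n$. Its counts are $c(D)=\sum_{x\in D}x$, and $D+x$ denotes $D$ with the record $x$ added. A mechanism $\mathcal M$ maps each dataset to a random element of $\mathbb R^{n\times d}$. It is *online* if its output at time $t$ uses the records only up to time $t$.

**Definition 3 (Privacy against informed adversaries).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private against $(\kappa,b,\rho)$-informed adversaries* if the following holds. For every dataset $D$, every chain of complexity at most $\kappa$, every zone map, and every $\rho$-plausible set $\mathcal E$ of at most $b$ sightings, the law of $\mathcal M(D+X)$ given $\mathcal E$ is $(\epsilon,\delta)$-close to the law of $\mathcal M(D)$.

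The mechanism has *error $\sigma$* if $\mathbb P(\|\mathcal M(D)-c(D)\|_\infty>\sigma)\le\delta$ for every dataset $D$, of any size.

The other records in $D$ are arbitrary and may be known to the adversary. Any two admissible hypotheses about the user's chain and sightings give $(2\epsilon,(1+e^\epsilon)\delta)$-close outputs, because both are close to $\mathcal M(D)$.

**Remark 1.** For $b=n$ and $\kappa,\rho\ge\log d$, Definition 3 is exactly user-level differential privacy. To see this, take the i.i.d. uniform chain on $[d]$.

**Remark 2.** Under a stationary policy, the state-action pairs of a Markov decision process form a Markov chain. When there are at most $\kappa$ such pairs, Definition 3 therefore hides the policy.

### 2.3 Problem Statements

**Problem 1.** Design an online mechanism that satisfies Definition 3 with small error, without knowing the user's chain.

Problem 1 is solved in Section 3.

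**Problem 2.** Determine how the least possible error grows with the horizon when there are few sightings.

**Problem 3.** Determine whether the dependence on $b$ and $\kappa$, and the use of non-Gaussian noise, are necessary.

Problems 2 and 3 are solved in Section 4. All proofs are in Appendix B.

## 3 Multiscale Mechanism Design

In this section we solve Problem 1. Fix integers $n\ge2$, $d\ge1$, $b\ge0$, and reals $\kappa,\rho\ge1$, $\epsilon\in(0,1]$, $\delta\in(0,1/2)$.

### 3.1 Two Ingredients

The first ingredient is a single small subspace that nearly contains the transition probabilities of all admissible chains, viewed as functions of time.

**Lemma 1 (Universal subspace).** For $\gamma\in(0,1/2)$ there is a subspace $U\subseteq\mathbb R^{\{0,\dots,n\}}$ of dimension $O(\kappa^4\log^2(n/\gamma))$ with the following property. For every chain of complexity at most $\kappa$ and all states $x,y$, the sequence $(P^t(x,y))_{0\le t\le n}$ is within $\gamma$ of $U$ in the supremum norm.

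The second ingredient is a family of noise laws in which adding a small random vector is the same as shifting a parameter.

**Lemma 2 (Noise with adjustable cumulants).** For every integer $m\ge1$ there is a smooth probability density $\varphi>0$ on $\mathbb R$ that satisfies $|\varphi^{(r)}|\le\varphi$ for all $r$, and has mass at most $8\cdot2^{-m}$ outside $[-64m,64m]$.

For a finite set $J$, let $\Phi=\varphi^{\otimes J}$. For a power series $u$ in $(z_i)_{i\in J}$ with $u(0)=0$ and $\|u\|\le1/2$, let $\nu_u=e^{u(-\partial)}\Phi$. Then:

- **(a)** $\nu_u$ is a probability density, and $\nu_u\le2\Phi$.
- **(b)** $\mathrm{TV}(\nu_u,\nu_{u'})\le\|u-u'\|$.
- **(c)** Let $\Delta$ be a random vector with $\|\Delta\|_1\le1/4$, and let $K(z)=\log\mathbb E e^{\langle\Delta,z\rangle}$. If $\|u+K\|\le1/2$ and $\xi\sim\nu_u$ is independent of $\Delta$, then $\xi+\Delta\sim\nu_{u+K}$.

These ingredients combine as follows. Condition on the user's states at multiples of $2^j$. The midpoints of the resulting segments are independent. By Lemma 2, the effect of each midpoint can be traded for a shift of noise parameters that depends only on the segment's endpoints. These shifts form a new signal at a coarser time scale, which we hide in the same way. By Lemma 1, each signal needs only a few coordinates per segment, however long the segment is.

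### 3.2 Proposed Mechanism

**Parameters.** Set
$$k=\lfloor\log_2n\rfloor,\qquad \eta=\frac{\delta}{50n^4},\qquad L=\log\frac1\eta,\qquad \gamma=\eta e^{-\rho-2\kappa}.$$
Take $U$ from Lemma 1, and set
$$q=3(\dim U)^2,\qquad H=(100\,dqL)^2,\qquad R=\Big\lceil\sqrt{L/\log H}\,\Big\rceil,$$
$$m=\Big\lceil\log_2\frac{16nqH^R}{\eta}\Big\rceil,\qquad \epsilon_0=\frac{\epsilon}{4L\sqrt{b+1}},\qquad \theta=\epsilon_0H^{-5R}.$$
We use Lemma 2 with this $m$.

**Blocks.** A *block of level $j$* is a set $\{r2^j,\dots,(r+1)2^j-1\}$ contained in $\{0,\dots,n-1\}$. Its *endpoints* are the times $r2^j$ and $(r+1)2^j$.

**Interpolation.** For $0\le i\le j\le k$, let $V_{ij}$ be the span of the sequences
$$r\mapsto u(r2^i)\,u'\big(2^j-(r+1)2^i\big),\qquad 0\le r<2^{j-i},\quad u,u'\in U.$$
Let $\bar V_{jj}=V_{jj}$. For $i<j$, let $\bar V_{ij}=V_{ij}+(V_{i,j-1}\oplus V_{i,j-1})$, where $\oplus$ denotes concatenation. Then $\dim\bar V_{ij}\le q$. By Lemma 4 in Appendix A, there are nodes $r^{ij}_a$ and vectors $v^{ij}_a$, for $a\in[q]$, such that
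$$\|v_a^{ij}\|_\infty\le1,\qquad v=\sum_av(r_a^{ij})\,v_a^{ij}\quad\text{for all }v\in\bar V_{ij}.$$

**Types.** Types index the signals that must be hidden. The types of level $0$ are the zones, $W_0=[d]$, and each has degree $1$.

For $1\le j\le k$, let $J_j=W_{<j}\times[q]$, where $W_{<j}$ is the disjoint union of $W_0,\dots,W_{j-1}$. A pair $(w,a)$ has the degree of $w$. A multi-index $\alpha\in\mathbb N^{J_j}$ has degree $\deg\alpha=\sum_{(w,a)}\alpha_{w,a}\deg w$. The types of level $j$ are
$$W_j=\Big\{\alpha\in\mathbb N^{J_j}:\ \textstyle\sum_{(w,a)}\alpha_{w,a}\ge2,\ \deg\alpha\le R\Big\}.$$
Thus a type of level $j$ names a joint cumulant of lower-level signals.

**Arrays.** Fix a block $I_0$. An *array of order $j$* has an entry $Z_w(I)$ for each $i\le j$, each $w\in W_i$, and each level-$i$ block $I\subseteq I_0$. We write $Z|_{<j}$ for the array with the types in $W_j$ deleted. A *dither* is an array with independent entries, uniform on $[-1/H,1/H]$.

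Let $I\subseteq I_0$ have level $j$, and let $\xi$ be a vector indexed by pairs $(w,a)$. The array $A_I\xi$ vanishes outside $I$. For $w\in W_i$, its entry on the $r$-th level-$i$ block of $I$, counted from $0$, is
$$\frac1H\sum_{a\in[q]}\xi_{w,a}\,v_a^{ij}(r).$$

**Algorithm 1 (Mask for a block $I_0$ of level $\ell$).** All draws use fresh randomness.

1. Draw $\xi\sim\Phi$, indexed by $W_{\le\ell}\times[q]$. Set $Z^\ell=A_{I_0}\xi+\text{dither}$.
2. For $j=\ell,\dots,1$:
   - For each level-$j$ block $I\subseteq I_0$, draw $\xi_I\in\mathbb R^{J_j}$ from $\nu_{u_I}$, where
   $$u_I(z)=\sum_{\alpha\in W_j}H^{-\deg\alpha}\,\mathrm{clip}_2\big(Z^j_\alpha(I)\big)\,z^\alpha.$$
   - Set $Z^{j-1}=Z^j|_{<j}+\sum_IA_I\xi_I+\text{dither}$.
3. Return $N^{I_0}=\mathrm{clip}_1(Z^0)\in\mathbb R^{I_0\times d}$, extended by zero outside $I_0$.

We check in Appendix B.3 that $\|u_I\|\le1/16$, so each draw is well defined.

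**Mechanism 1 (Solution to Problem 1).** Before time $0$, run Algorithm 1 independently for every block $I_0$ of every level, and set $N=\theta^{-1}\sum_{I_0}N^{I_0}$. At time $t$, output row $t$ of $c(D)+N$.

**Theorem 1.** *Let $\lambda=\log(n/\delta)$ and $Q=2d\kappa\rho\lambda$. Mechanism 1 is online and is $(\epsilon,\delta)$-private against $(\kappa,b,\rho)$-informed adversaries. With probability one, every released count is within*
$$\frac{\sqrt{b+1}}{\epsilon}\;Q^{C}\exp\Big(C\sqrt{\lambda\log Q}\Big)$$
*of the true count, where $C$ is an absolute constant.*

The rate comes from a balance. A cumulant of degree $g$ gains a factor $\theta^g$ from the noise amplitude, and loses a factor $H^{O(g^2)}$ in the hierarchy. With $\theta\approx H^{-5R}$, the cumulants of degree above $R$ have total size at most $H^{-R^2}$. They are negligible once $R^2\log H\ge L$.

## 4 Optimality

In this section we solve Problems 2 and 3. The first step reduces arbitrary mechanisms to additive noise. It uses the requirement that the error bound holds for datasets of every size.

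**Lemma 3 (Reduction to additive noise).** Let $\mathcal M$ satisfy Definition 3 with $\epsilon\le1$ and $\delta>0$, and have error $\sigma$. Then there is a random array $N$, independent of the user, with $\|N\|_\infty\le\sigma$ and the following property. For every chain, zone map and event $\mathcal E$ allowed in Definition 3, and every measurable $h$ with values in $[0,1]$,
$$\mathbb E[h(N+X)\mid\mathcal E]\le e\,\mathbb E\,h(N)+6\delta.$$

**Theorem 2 (Solution to Problem 2).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Suppose that*
$$(\log n)^3\le d\le n^{1/100},\qquad \kappa\ge\sqrt{\log n},\qquad \epsilon\le1,\qquad 0<\delta\le1/\log n.$$
*If a mechanism, online or not, satisfies Definition 3 with $b=0$ and has error $\sigma$, then*
$$\sigma\ge\exp\Big(\tfrac1{12}\sqrt{\log n\,\log d}\Big).$$

The hard chains are simple. They consist of independent bits that change on separated time scales. At each step the user's zone displays one of the bits or their parity. The adversary multiplies the noisy displays together, one scale at a time, and at each scale projects out directions in which the noise is large. The gain from this projection grows with the scale, while the loss from multiplication does not.

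**Theorem 3 (Solution to Problem 3).** *Let $d\ge2$, $\kappa,\rho\ge1$, $\epsilon\le1$ and $0<\delta\le1/12$, and let $\mathcal M$ satisfy Definition 3.*

- **(a)** *If $\mathcal M$ has error $\sigma$, then $\sigma\ge\frac1{11}\sqrt{\min\{n,\max\{b,\lfloor\kappa\rfloor\}\}}$.*
- **(b)** *Suppose that $\mathcal M(D)=c(D)+N$, where $N$ has a fixed Gaussian law and every entry has variance at most $\sigma^2$. Then $8\sigma^2+1\ge\sqrt n/11$.*

**Corollary 1.** *Let $\epsilon=1$ and $\delta=1/n$. Let $d\ge2$, $\kappa\ge\sqrt{\log n}$, $\rho\ge1$ and $0\le b\le n$ depend on $n$. Let $\sigma^*$ be the infimum of the errors of mechanisms that satisfy Definition 3. The following hold as $n\to\infty$, whether or not the mechanisms are required to be online.*

- **(a)** *If $(\log n)^3\le d\le n^{1/100}$ and $\kappa,\rho,b\le d$, then $\sigma^*=\exp\big(\Theta(\sqrt{\log n\log d})\big)$.*
- **(b)** *If $d,\kappa,\rho=n^{o(1)}$, then $\sigma^*=\sqrt{b+1}\;n^{o(1)}$.*
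- **(c)** *If $\rho=n^{o(1)}$, then $\sigma^*=n^{o(1)}$ if and only if $d$, $\kappa$ and $b+1$ are all $n^{o(1)}$.*

By part (b), the polynomial cost of privacy depends on how many states the adversary already knows, and not on how many steps are published. By part (a), the remaining cost is $\exp(\Theta(\sqrt{\log n\log\log n}))$ when $d$ is polylogarithmic and in the stated range. This exceeds every power of $\log n$.

## 5 Conclusion

We have shown that a whole Markov chain trajectory can be hidden in online counts with subpolynomial error, provided that $d$, $\kappa$, $\rho$ and $b$ are subpolynomial. The mechanism needs neither the chain nor a bound on its mixing time. In the range of Corollary 1(a), its error is optimal up to the constant in the exponent.

The results have three limitations. The guarantee assumes that the protected user follows an admissible chain, independently of the other users. The constants are too large for practical horizons, and we make no claim about the cost of sampling the noise. Finally, the lower bounds for general mechanisms use very large populations, so small populations may admit smaller error.

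## Appendix A: Supporting Lemmas

**Lemma 4 (Interpolation basis).** Let $V\subseteq\mathbb R^T$ have dimension at most $q$. There are nodes $r_1,\dots,r_q$ and vectors $v_1,\dots,v_q$ with $\|v_a\|_\infty\le1$, such that $v=\sum_av(r_a)v_a$ for all $v\in V$. If $v$ is within $\tau$ of $V$ in the supremum norm, then $\|v-\sum_av(r_a)v_a\|_\infty\le(q+1)\tau$.

*Proof.* In a basis matrix for $V$, choose $\dim V$ rows whose determinant has the largest absolute value. Use these rows as nodes, and let the $v_a\in V$ be dual to them. Cramer's rule gives $\|v_a\|_\infty\le1$. Pad the list with zero vectors. The interpolation map fixes $V$ and has norm at most $q$, which gives the last claim. ∎

**Lemma 5 (Cumulant bound).** Let $\Delta$ be a random vector and let $x_i>0$ be weights such that $\sum_ix_i|\Delta_i|\le1/4$ surely. Then $K=\log\mathbb Ee^{\langle\Delta,z\rangle}$ satisfies $\sum_\alpha|K_\alpha|x^\alpha\le1/2$.

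*Proof.* By rescaling, assume that all $x_i=1$. Then $\|\mathbb Ee^{\langle\Delta,z\rangle}-1\|\le e^{1/4}-1<0.3$. The logarithmic series gives $\|K\|\le-\log0.7<1/2$. ∎

**Lemma 6 (Dmitriev and Dynkin, 1946; see also Kellogg and Stephens, 1978).** Let $\mu$ be an eigenvalue of an $s\times s$ stochastic matrix. If $s\le2$, then $\mu$ is real. If $s\ge3$, then $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/s)\le1$. In either case, $|\operatorname{Im}\mu|\le\frac s\pi(1-\operatorname{Re}\mu)$.

**Lemma 7 (Advanced composition; Dwork and Roth, 2014, Theorem 3.20).** If $T$ pairs of laws are each $(\epsilon_0,0)$-close, then for every $\delta'>0$ their products are $\big(\epsilon_0\sqrt{2T\log(1/\delta')}+T\epsilon_0(e^{\epsilon_0}-1),\ \delta'\big)$-close.

## Appendix B: Omitted Proofs

Symbols introduced within a proof are local to it.

### B.1 Proof of Lemma 1

Let $\Omega$ be the set of $z\in\mathbb C$ such that
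$$|z-\zeta|\le4\kappa\,(1-|z|+2/n)$$
for some root of unity $\zeta$ of order at most $4\kappa$. We first show that $P^t(x,y)=\int z^t\,d\omega(z)$ for a complex measure $\omega$ on $\Omega$ of total variation at most $(6n)^\kappa$.

*Reversible chains.* The spectral theorem gives
$$P^t(x,y)=\sqrt{\pi(y)/\pi(x)}\sum_i\lambda_i^t\,u_i(x)u_i(y),$$
where the $u_i$ are orthonormal and $\lambda_i\in[-1,1]\subseteq\Omega$. By Cauchy–Schwarz, the total variation is at most $e^{\kappa/2}$.

*Chains with $s\le\kappa$ states.* Let $\lambda=re^{i\vartheta}$ be an eigenvalue of $P$. By Dirichlet's approximation theorem, there are $1\le\ell\le4s$ and $|\psi|\le\pi/(2s)$ with $\ell\vartheta\equiv\psi\pmod{2\pi}$. Lemma 6, applied to $P^\ell$, gives
$$\frac2\pi r^\ell|\psi|\le r^\ell|\sin\psi|\le\frac s\pi(1-r^\ell)+\frac s\pi r^\ell(1-\cos\psi)\le\frac s\pi(1-r^\ell)+\frac14r^\ell|\psi|.$$
Hence $r^\ell|\psi|\le s(1-r^\ell)$. Adding $(1-r^\ell)|\psi|$ to both sides gives
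$$|\psi|\le3s(1-r^\ell)\le3s\ell(1-r).$$
The $\ell$-th root of unity $\zeta=e^{i(\vartheta-\psi/\ell)}$ therefore satisfies $|\lambda-\zeta|\le4s(1-|\lambda|)$. It follows that every point within $1/n$ of an eigenvalue lies in $\Omega$.

Let $\Gamma$ be the boundary of the union of the discs of radius $1/n$ about the eigenvalues. Its length is at most $2\pi s/n$. On $\Gamma$ we have $|\det(z-P)|\ge n^{-s}$, and every cofactor of $z-P$ has modulus at most $3^{s-1}$. The formula $P^t=\frac1{2\pi i}\oint_\Gamma z^t(z-P)^{-1}dz$ gives the required measure.

*Approximating $z^t$.* Partition $\{0,\dots,n\}$ greedily into intervals $\{t_0,\dots,t_0+\lfloor t_0/(8\kappa)\rfloor\}$, truncating the last one. There are $O(\kappa\log n)$ intervals.

For $z\in\Omega$, write $z=\zeta(1+u)$ and $\chi=1-|z|+2/n$, so that $|u|\le4\kappa\chi$. For $0\le j\le t_0/(8\kappa)$,
$$z^{t_0+j}=z^{t_0}\zeta^j\sum_{i\ge0}\binom jiu^i.$$
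The terms with $i\ge p$ contribute at most
$$|z|^{t_0}\,2^{-p}(1+2|u|)^j\le e^{2-t_0\chi}\,2^{-p}\,e^{t_0\chi}=e^22^{-p}.$$
Take $p=\lceil\log_2(e^2(6n)^\kappa/\gamma)\rceil$. Let $U$ be spanned by the real and imaginary parts of the sequences $\mathbb 1_I(t)\,\zeta^t\,t^i$. Here $I$ is one of the intervals, $\zeta$ is one of the $O(\kappa^2)$ roots of unity, and $i<p$. Integrating the truncated expansion against $\omega$ and taking real parts proves the lemma. ∎

### B.2 Proof of Lemma 2

Let
$$h(x)=\frac{\cosh1-\cos x}{1+x^2}=\int_0^1\sinh(1-v)\cos(xv)\,dv.$$
The integral shows that $|h^{(r)}|\le1$ for all $r$. Differentiating $(1+x^2)h=\cosh1-\cos x$ a total of $r$ times gives
$$(1+x^2)|h^{(r)}|\le3+2r|x|\,|h^{(r-1)}|+r^2.$$
This first yields $|x|\,|h^{(r)}|\le2(r+1)^2$ for all $r\ge0$. Substituting that bound back yields $(1+x^2)|h^{(r)}|\le8r^3$ for $r\ge1$. Since $(1+x^2)h\ge1/2$, we obtain $|h^{(r)}|\le16^rh$. By the Leibniz rule, $|(h^m)^{(r)}|\le(16m)^rh^m$.

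Let $\varphi(x)$ be proportional to $h(x/(16m))^m$. Then $|\varphi^{(r)}|\le\varphi$. We have $h\ge0.4$ on $[-1/2,1/2]$, and $h(x)\le0.2\,(4/x)^2$ for $|x|\ge4$. So the fraction of the mass of $h^m$ outside $[-4,4]$ is at most $8\cdot2^{-m}$, which is the tail bound.

For a power series $p$ of finite norm, put $Tp=p(-\partial)\Phi$. The derivative bounds give $|Tp|\le\|p\|\Phi$ and $\int Tp=p(0)$. They also make the Taylor series of $\Phi$ and its derivatives converge absolutely, so
$$T(e^{\langle x,z\rangle}p)(y)=(Tp)(y-x).$$

Part (a) follows from $\|e^u-1\|\le e^{1/2}-1<1$. Part (b) follows from $\|e^u-e^{u'}\|\le e^{1/2}\|u-u'\|$. For part (c), the density of $\xi+\Delta$ is
$$\mathbb E\,\nu_u(\cdot-\Delta)=T\big(e^u\,\mathbb Ee^{\langle\Delta,z\rangle}\big)=T(e^{u+K}).\qquad∎$$

### B.3 Proof of Theorem 1

The noise does not depend on the data, so the mechanism is online. Each time lies in at most $k+1\le L$ blocks. Therefore
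$$\|N\|_\infty\le\frac L\theta\le\frac{4L^2\sqrt{b+1}}{\epsilon}\,H^5\exp\big(5\sqrt{L\log H}\big).$$
Since $L=O(\lambda)$ and $H=Q^{O(1)}$, this is the stated error bound. It remains to prove privacy.

**Step 1: Size of the hierarchy.** We have $R\log H\le(L+3\log H)/2$. Hence $m\le4(L+\log H)\le20dqL$, and
$$H\ge16kq^2d,\qquad H\ge(k+1)(64mq+1).\tag{1}$$

We claim that, for all $j$,
$$\sum_{w\in W_{\le j}}H^{-\deg w}\le\frac{2d}H.\tag{2}$$
Level $0$ contributes $d/H$. If (2) holds for $j-1$, then
$$\sum_{i\in J_j}H^{-\deg i}\le\frac{2qd}H\le\frac18,\qquad \sum_{\alpha\in W_j}H^{-\deg\alpha}\le\sum_{r\ge2}\Big(\frac{2qd}H\Big)^r\le\min\Big\{\frac1{32},\frac d{2kH}\Big\}.\tag{3}$$
Summing over levels proves (2) by induction. In particular, $\|u_I\|\le1/16$, and there are at most $H^R$ types.

One run of Algorithm 1 draws at most $n$ vectors, each with at most $qH^R$ coordinates. By Lemma 2, all these coordinates lie in $[-64m,64m]$ except with probability $16nqH^R2^{-m}\le\eta$. On that event, each of the at most $k+1$ stages changes an entry by at most $(64mq+1)/H$. By (1),
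$$\mathbb P\big(\|Z^j\|_\infty\le1\text{ for all }j\big)\ge1-\eta.\tag{4}$$

**Step 2: The user as a shift of the parameters.** Fix a chain, a zone map and sightings $\mathcal E$. The sighting times cut $\{0,\dots,n-1\}$ into at most $b+1$ intervals, with each sighting at the start of an interval. Each interval is a disjoint union of at most $2(k+1)$ blocks. Let $\mathcal I$ be the resulting partition into blocks, so that
$$|\mathcal I|\le\min\{n,\,2(b+1)L\}.$$
Let $\mathcal G$ be generated by the states at the endpoints of these blocks. Then $\mathcal E\in\mathcal G$. Given $\mathcal G$, the pieces of the trajectory on these blocks are independent Markov bridges.

In Steps 2–4 we fix $I_0\in\mathcal I$, of level $\ell$, and condition on $\mathcal G$. Let $\mathcal F_j$ be generated by the states at the endpoints of the level-$j$ blocks in $I_0$.

We define functions $g_w$ on pairs of states by induction on the level of $w$. We write $G_w(I)$ for $g_w$ evaluated at the two endpoint states of $I$. For $w\in W_0$, let $g_w(y,y')=\theta\,\mathbb 1[f(y)=w]$. Whenever $g_w$ is defined and $j$ is at least the level of $w$, let
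$$\mu^j_w(I')=\mathbb E[G_w(I')\mid\mathcal F_j].$$

Suppose that $g_w$ is defined for all $w\in W_{<j}$, and let $I\subseteq I_0$ have level $j$. Define $\Delta_I\in\mathbb R^{J_j}$ as follows. For $w\in W_i$, its $(w,a)$ coordinate is $H(\mu^{j-1}_w-\mu_w^j)(I')$, where $I'$ is the $r_a^{ij}$-th level-$i$ block of $I$.

The vector $\Delta_I$ depends only on the states at the endpoints and midpoint of $I$. Given $\mathcal F_j$, these vectors are therefore independent over $I$, and they have mean zero. Put
$$K_I(z)=\log\mathbb E\big[e^{\langle\Delta_I,z\rangle}\mid\mathcal F_j\big],\qquad G_\alpha(I)=H^{\deg\alpha}K_{I,\alpha}\quad(\alpha\in W_j).$$
By time-homogeneity, $G_\alpha(I)$ is the same function $g_\alpha$ of the endpoint states for every level-$j$ block. We set $g_\alpha=0$ on pairs with $P^{2^j}(y,y')=0$.

This completes the induction. Each $\mu^j$ is an array of order $j$, and $\mu^0=\theta X|_{I_0}$.

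We claim that
$$|g_w|\le\beta_{\deg w},\qquad\text{where }\beta_g=\big(\theta H^{4(g-1)}\big)^g.\tag{5}$$
This holds at level $0$. Assume it below level $j$. Then a coordinate of $\Delta_I$ of degree $g$ has modulus at most $2H\beta_g\le H^2\beta_g$.

Fix $1\le p\le R$, and give each coordinate of degree $g\le p$ the weight $(\theta H^{4p-1})^{-g}$. Its weighted modulus is at most $H^{2-3g}\le H^{-g}$. By (3) and Lemma 5,
$$\sum_\alpha|K_{I,\alpha}|\,(\theta H^{4p-1})^{-\deg\alpha}\le\frac12,\tag{6}$$
where the sum is over multi-indices supported on coordinates of degree at most $p$.

A type $\alpha\in W_j$ of degree $g$ has at least two factors, so it is supported on coordinates of degree at most $g-1$. Taking $p=g-1$ in (6) gives
$$|G_\alpha(I)|\le H^g(\theta H^{4g-5})^g=\beta_g,$$
which proves (5).

Next take $p=R$ in (6), and use $\theta H^{4R-1}\le H^{-R}$. Since $K_I$ has no constant or linear terms,
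$$\|K_I\|\le H^{-R},\qquad \Big\|K_I-\sum_{\alpha\in W_j}H^{-\deg\alpha}G_\alpha(I)z^\alpha\Big\|\le H^{-R^2}\le\eta.\tag{7}$$

Finally, $\beta_g\le(\epsilon_0H^{-5})^g$ for $g\le R$. By (2),
$$\sum_w\beta_{\deg w}\le\epsilon_0H^{-4}.\tag{8}$$
In particular, $\|\Delta_I\|_1\le2qH^{-3}\le1/4$.

**Step 3: Interpolation error.** For a block $I$, let $P_I$ be the $|I|$-step transition probability between its two endpoint states. Let $\Psi=\sum_{I\subseteq I_0}1/P_I$, summed over blocks of all levels.

Let $I$ have level $j$ and endpoint states $y,y'$, and let $w\in W_i$ with $i\le j$. On the $r$-th level-$i$ block of $I$, the value of $\mu_w^j$ is
$$\frac1{P_I}\sum_{x,x'}P^{r2^i}(y,x)\;P^{2^i}(x,x')\,g_w(x,x')\;P^{2^j-(r+1)2^i}(x',y').$$
Replace the first and last factors by their approximations from Lemma 1. This changes their product by at most $3\gamma$. As a sequence in $r$, the expression is therefore within $3\gamma|\mathcal S|\beta_{\deg w}/P_I$ of $V_{ij}$.

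For $i<j$, apply the same argument to the two halves of $I$. It shows that $\mu_w^{j-1}-\mu_w^j$, restricted to $I$, is within $3\gamma|\mathcal S|\beta_{\deg w}\Psi$ of $\bar V_{ij}$. Each type has at most $n$ entries. Lemma 4 and (8) give
$$\mu^{j-1}=\mu^j|_{<j}+\sum_IA_I\Delta_I+\mathrm{res}_j,\qquad \|\mathrm{res}_j\|_1\le6nq\gamma|\mathcal S|\Psi H^{-4}.\tag{9}$$

In the same way, let $\Delta_*$ consist of $H$ times the values of $\mu^\ell$ at the nodes. Then
$$\mu^\ell=A_{I_0}\Delta_*+\mathrm{res}_*,\qquad \|\Delta_*\|_1\le qH^{-3}\epsilon_0\le\epsilon_0,\tag{10}$$
and $\mathrm{res}_*$ obeys the bound in (9). The vector $\Delta_*$ is determined by $\mathcal G$.

Shifting a dither by an array $v$ changes its law by at most $H\|v\|_1/2$ in total variation. So, in the presence of an independent dither, deleting any one of these residuals costs at most
$$\tau_0=n\gamma|\mathcal S|\,\mathbb E[\Psi\mid\mathcal G].$$

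**Step 4: Moving the shift up one level.** Let $\mathcal K_j$ be the Markov kernel that takes $Z^j$ to $Z^{j-1}$ in Algorithm 1. The arrays $Z^j$ are independent of the chain. We claim that
$$\mathrm{TV}\big(Z^{j-1}+\mu^{j-1},\ \mathcal K_j(Z^j+\mu^j)\big)\le\eta+\tau_0+n\eta.\tag{11}$$

Condition on $\mathcal F_j$ and $Z^j$. By (4), we may assume $\|Z^j\|_\infty\le1$ at a cost of $\eta$. By (9),
$$Z^{j-1}+\mu^{j-1}=(Z^j+\mu^j)|_{<j}+\sum_IA_I(\xi_I+\Delta_I)+\text{dither}+\mathrm{res}_j.$$
Delete the residual, at an average cost of $\tau_0$. By Lemma 2(c), the vectors $\xi_I+\Delta_I$ are independent with laws $\nu_{u_I+K_I}$.

The array $\mathcal K_j(Z^j+\mu^j)$ has the same form, with independent vectors of laws $\nu_{u_I'}$, where
$$u_I'=u_I+\sum_{\alpha\in W_j}H^{-\deg\alpha}G_\alpha(I)z^\alpha.$$
Here we used that $\mu^j_\alpha(I)=G_\alpha(I)$ for $\alpha\in W_j$. We also used that $|G_\alpha(I)|\le1$, so no clipping occurs. By (7) and Lemma 2(b), the two laws differ by at most $\eta$ for each of the at most $n$ blocks. This proves (11).

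Apply (11) for $j=1,\dots,\ell$, then (10), and use (4) once more for the final clipping. Markov kernels do not increase total variation. Hence the law of $N^{I_0}+\theta X|_{I_0}$ is within
$$\tau(I_0)=(k+1)(\eta+\tau_0+n\eta)$$
of the law of
$$\mathcal K_1\cdots\mathcal K_\ell\big(A_{I_0}(\xi+\Delta_*)+\text{dither}\big),\qquad\xi\sim\Phi.\tag{12}$$
Since $|\varphi'|\le\varphi$ and $\|\Delta_*\|_1\le\epsilon_0$, the laws of $\xi+\Delta_*$ and $\xi$ are $(\epsilon_0,0)$-close. So the law of (12) is $(\epsilon_0,0)$-close to the law of $Z^0$. By (4), the law of $Z^0$ is within $\eta$ of the law of $N^{I_0}$.

**Step 5: Composition.** Apply Lemma 7 with $T=|\mathcal I|\le2(b+1)L$ and $\delta'=\delta/2$. The resulting privacy parameter is at most $\epsilon/2+2T\epsilon_0^2\le\epsilon$. Hence, given $\mathcal G$, the families $(N^{I_0}+\theta X|_{I_0})_{I_0\in\mathcal I}$ and $(N^{I_0})_{I_0\in\mathcal I}$ are $(\epsilon,\delta_{\mathcal G})$-close, with
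$$\delta_{\mathcal G}=\frac\delta2+3\sum_{I_0\in\mathcal I}\big(\tau(I_0)+\eta\big).$$

No sighting time lies strictly between the endpoints of a block $I\subseteq I_0$. By the Markov property and Definition 2, the probability given $\mathcal E$ that $I$ has endpoint states $(y,y')$ is at most $e^\rho p(y)P^{|I|}(y,y')$, for some probability vector $p$. Thus
$$\mathbb E[1/P_I\mid\mathcal E]\le e^\rho|\mathcal S|,\qquad \mathbb E[\Psi\mid\mathcal E]\le2ne^\rho|\mathcal S|.$$
The choice of $\gamma$ gives $\mathbb E[\tau_0\mid\mathcal E]\le2n^2\eta$. Since $k+1\le n$, we get $\mathbb E[\tau(I_0)\mid\mathcal E]\le3n^3\eta$. Therefore
$$\mathbb E[\delta_{\mathcal G}\mid\mathcal E]\le\delta/2+12n^4\eta\le\delta.$$

Averaging over $\mathcal G$ shows that the two families are $(\epsilon,\delta)$-close given $\mathcal E$. Now sum each family, add the independent masks of the blocks outside $\mathcal I$, divide by $\theta$, and add $c(D)$. This post-processing produces $\mathcal M(D+X)$ and $\mathcal M(D)$, respectively. ∎

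### B.4 Proof of Lemma 3

Let $D$ contain each of the $d^n$ possible records with an independent multiplicity, uniform on $\{0,\dots,T-1\}$, where $T\ge1/\delta$. Let $N'=\mathcal M(D)-c(D)$.

For each fixed record $x$, we have $\mathrm{TV}(D+x,D)\le\delta$. Hence
$$\mathcal M(D+x)-c(D)=x+\big[\mathcal M(D+x)-c(D+x)\big]$$
is within $\delta$ of $x+N'$ in total variation.

Apply Definition 3 for each fixed $D$, subtract $c(D)$, and average over $D$. This gives
$$\mathbb E[h(N'+X)\mid\mathcal E]\le e\,\mathbb Eh(N')+2\delta.$$
Let $N=\mathrm{clip}_\sigma(N')$. It differs from $N'$ with probability at most $\delta$, which adds at most $(1+e)\delta\le4\delta$. ∎

### B.5 Proof of Theorem 2

Take $N$ from Lemma 3. In this proof, set
$$B=\lfloor\sqrt d\rfloor,\qquad k=\Big\lfloor\sqrt{\log n/\log B}\Big\rfloor.$$
Then $k\ge14$. For large $n$ we have $B\ge1000(k+1)^2$, and hence $2(k+1)B\le d$.

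Define $\ell_0=2$ and, for $1\le j\le k$,
$$r_j=B^{j-1},\qquad\tau_j=B\ell_{j-1},\qquad\ell_j=B^{j+3}\ell_{j-1}.$$
Then $\ell_k=2B^{k(k+7)/2}\le B^{k^2}\le n$.

**Step 1: The chains.** The state is $(a_1,\dots,a_k,J)\in\{\pm1\}^k\times\{0,\dots,k\}$, and it starts uniform. At each step, $J$ is resampled uniformly, and each $a_j$ is resampled uniformly with probability $1/\tau_j$. All these choices are independent. The transition matrix is symmetric, so for large $n$ the complexity is at most
$$\log\big((k+1)2^k\big)\le\sqrt{\log n}.$$

Label $2(k+1)B$ of the zones by triples $(j,i,\pm)$, with $0\le j\le k$ and $i\in[B]$. The zone map depends on a sign $s\in\{\pm1\}$ and a key $w\in[B]^{k+1}$. Put $a_0=s\,a_1\cdots a_k$. The user's zone is $(J,w_J,a_J)$.

For $y\in\mathbb R^{n\times d}$, define *channel $j$* at time $t$ by
$$y_t^{(j)}=(k+1)\big(y_{t,(j,i,+)}-y_{t,(j,i,-)}\big)_{i\in[B]}\in\mathbb R^B.$$
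For $y=N+X$,
$$y_t^{(j)}=N_t^{(j)}+(k+1)\,\mathbb 1[J_t=j]\,a_j(t)\,e_{w_j},\tag{13}$$
and
$$\|y_t^{(j)}\|_2^2\le\Lambda:=4(k+1)^2B(\sigma+1)^2.$$

**Step 2: The statistic.** We define a tree of time intervals, called *windows*. A level-$j$ window $C$ has length $\ell_j$, and $t_C$ denotes its first time. The root has level $k$ and starts at $0$.

A window $C$ of level $j\ge1$ has $2r_j$ children of level $j-1$, which start at the times $t_C+2iB^2\tau_j$ for $i=1,\dots,2r_j$. The children lie inside $C$. Any two windows of level $j-1$ are separated by at least $B^2\tau_j$ steps.

For each level-$j$ window $C$ we define a randomized statistic $T_C(y)\in\mathbb R^{B^{j+1}}$. It does not use $s$ or $w$. At level $0$, let $T_C=y^{(0)}_{t_C+1}$.

At level $j\ge1$, group the children into $r_j$ fixed pairs. In each pair, an independent fair coin marks one child as *training* and the other as *test*. Let $\Pi_C$ be the orthogonal projection of $\mathbb R^{B^j}$ onto the orthogonal complement of $\{T_c:c\text{ training}\}$. Set
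$$T_C=\frac1{r_j}\sum_{c\text{ test}}(\Pi_CT_c)\otimes y^{(j)}_{t_c}.$$
Note that $T_C$ does not read the time $t_C$.

**Step 3: The statistic is small.** Let $\zeta_c=T_c\otimes y^{(j)}_{t_c}$. The map $\Pi_C\otimes\mathrm{Id}$ annihilates $\zeta_c$ for every training child. Therefore
$$T_C=(\Pi_C\otimes\mathrm{Id})\,\frac1{r_j}\sum_{\text{pairs }(c,c')}\pm(\zeta_c-\zeta_{c'}),$$
with independent uniform signs. Drop the projection and average over these signs. This bounds the mean of $\|T_C\|_2^2$ by $4\Lambda/r_j$ times the average of $\|T_c\|_2^2$ over the children.

So, whenever all channel values have squared norm at most $\Lambda$,
$$\mathbb E_{\rm coins}\|T_{\rm root}\|_2^2\le\Lambda(4\Lambda)^kB^{-k(k-1)/2}.\tag{14}$$

**Step 4: An ideal process.** The statistic uses $a_j$, for $j\ge1$, only on windows of level $j-1$. In the *ideal process*, the restrictions of $a_j$ to these windows are independent stationary copies of the two-state chain. They are also independent over $j$. The channels are still given by (13), so (14) still holds.

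Condition the true process on the event that, for every $j$, the bit $a_j$ is resampled in every gap between consecutive windows of level $j-1$. The result is the ideal process. The two processes are therefore within $\omega=kne^{-B^2}$ in total variation. We work with the ideal process from here on.

Let $s_j=s\,a_{j+1}\cdots a_k$, which is defined on windows of level $j$. Then $s_k=s$, $s_0=a_0$ and $s_{j-1}=a_js_j$. Let $f_j=e_{w_0}\otimes\dots\otimes e_{w_j}$.

**Step 5: The part of the mean that depends on the sign.** Fix $N$ and $w$. For a level-$j$ window $C$ and a function $\beta:C\to\{\pm1\}$, let $F_C(\beta)$ be the mean of $T_C$ when $s_j$ is set equal to $\beta$ on $C$. The mean is over $a_1,\dots,a_j$, the variables $J_t$, and the coins. Let
$$v_C(\beta)=\tfrac12\big(F_C(\beta)-F_C(-\beta)\big).$$
At level $0$, equation (13) gives $v_C(\beta)=\beta(t_C+1)f_0$.

For $j\ge1$, condition on the coins at $C$. We use three facts.

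- The pairs $(T_c,y_{t_c}^{(j)})$ are independent over the children $c$. So $\Pi_C$ is independent of the test children.
- A child $c$ has $s_{j-1}=a_j\beta$, and $a_j|_c$ has the same law as $-a_j|_c$. So $\Pi_C$ has the same law under $\beta$ and $-\beta$.
- The statistic $T_c$ does not use $J_{t_c}$. So
$$\mathbb E\big[T_c\otimes y_{t_c}^{(j)}\big]=\mathbb E\big[F_c(a_j\beta)\otimes\big(N_{t_c}^{(j)}+a_j(t_c)e_{w_j}\big)\big].$$

Take the part that is odd in $\beta$. The function $v_c$ is odd, so $\mathbb E\,v_c(a_j\beta)=0$ and the term containing $N^{(j)}_{t_c}$ vanishes. We obtain
$$v_C(\beta)=\mathbb E\Big[\Pi_C\,\frac1{r_j}\sum_{c\text{ test}}a_j(t_c)\,v_c(a_j\beta)\Big]\otimes e_{w_j}.\tag{15}$$

Let $\mathrm{err}_C(\beta)=\|v_C(\beta)-\beta(t_C)f_j\|_2$. The vector $a_j(t_c)v_c(a_j\beta)$ is at distance $\mathrm{err}_c(a_j\beta)$ from $\beta(t_c)f_{j-1}$. Since $\Pi_C$ is a contraction, (15) gives
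$$\mathrm{err}_C(\beta)\le\frac1{2r_j}\sum_c\mathbb E\,\mathrm{err}_c(a_j\beta)+2\cdot\mathbb 1[\beta\text{ is not constant}]+\mathbb E\|(\mathrm{Id}-\Pi_C)f_{j-1}\|_2.\tag{16}$$
At level $0$, the middle term alone bounds the error.

**Step 6: Privacy keeps the key out of the deleted directions.** Take $s=1$ and let $w$ be uniform. We average (16) over $N$, $w$ and $\beta=s_j|_C$.

The probability that $s_j$ is not constant on $C$ is at most $\sum_{i>j}\ell_j/\tau_i\le2/B$.

To bound the last term of (16), first run the statistic on $y=N$. Then $\Pi_C$ is independent of $w$, and $f_{j-1}$ is a uniform standard basis vector of $\mathbb R^{B^j}$. The rank of $\mathrm{Id}-\Pi_C$ is at most $r_j$. Hence
$$\mathbb E\|(\mathrm{Id}-\Pi_C)f_{j-1}\|_2\le\sqrt{r_j/B^j}=B^{-1/2}.$$
For each $w$, this norm, averaged over the coins, is a function of $y$ with values in $[0,1]$. By Lemma 3, its mean for $y=N+X$ is at most $eB^{-1/2}+6\delta$. Passing to the ideal process adds at most $\omega$.

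Induction over the levels now gives, for large $n$,
$$\mathbb E\|v_{\rm root}(1)-f_k\|_2\le(k+1)\big(4/B+3B^{-1/2}+6\delta+\omega\big)\le\tfrac12.$$
Thus $\|v_{\rm root}(1)\|_2\ge1/2$ for some $N$ and $w$.

**Step 7: Conclusion.** By Jensen's inequality, the right side of (14) bounds $\|F_{\rm root}(\pm1)\|_2^2$. It therefore also bounds $\|v_{\rm root}(1)\|_2^2$. Hence
$$(4\Lambda)^{k+1}\ge B^{k(k-1)/2},\qquad\text{so}\qquad4\Lambda\ge B^{(k-2)/2}.$$
We have $4\Lambda\le B^2(\sigma+1)^2$ and $k\ge14$. Therefore
$$\sigma+1\ge B^{(k-6)/4}\ge B^{(k+1)/8}\ge\exp\Big(\tfrac18\sqrt{\log n\log B}\Big).$$
For large $n$ we have $\log B\ge0.49\log d$. Since $0.7/8>1/12$, the theorem follows. ∎

### B.6 Proof of Theorem 3

**(a)** Let $m=\min\{n,\max\{b,\lfloor\kappa\rfloor\}\}$, and identify zones $1,2$ with the signs $+1,-1$. For every $s\in\{\pm1\}^m$, some admissible user spells $s$ during the first $m$ steps. If $m\le b$, use the i.i.d. uniform two-state chain with $m$ sightings. Otherwise, use a deterministic cycle on $m\le\kappa$ states.

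Take $N$ from Lemma 3, and let $T_s(y)=\sum_{t<m}s_t(y_{t,1}-y_{t,2})$. Then $T_s(X)=m$. For uniform $s$, we have $\mathbb E\,T_s(N)^2\le4m\sigma^2$. So some $s$ satisfies
$$\mathbb P(|T_s(N)|\ge m/2)\le p:=16\sigma^2/m.$$
Lemma 3, applied to the event $\{T_s\ge m/2\}$, gives $1-p\le ep+1/2$. Hence $\sigma^2\ge m/121$.

**(b)** Let $W=(N_{t,1}-N_{t,2})_{t<n}$. After subtracting its mean, $W$ is a centered Gaussian vector whose covariance $\Sigma$ has trace at most $4n\sigma^2$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $8\sigma^2$. Its rank $m$ is at least $n/2$.

An i.i.d. uniform user on zones $1,2$ adds an independent uniform sign vector $s$ to $W$. Now
$$\|\Pi(W+s)\|_2^2=\|\Pi W\|_2^2+2\langle s,\Pi W\rangle+\|\Pi s\|_2^2.$$
The three terms are uncorrelated, with variances at most $128m\sigma^4$, $32m\sigma^2$ and $2m$. So the user raises the mean of this statistic by $m$, and with or without the user its variance is at most $2m(8\sigma^2+1)^2$.

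Place a threshold midway between the two means. By Chebyshev's inequality, both error probabilities are at most $p=16(8\sigma^2+1)^2/n$. Privacy gives $1-p\le ep+1/2$. Hence $(8\sigma^2+1)^2\ge n/121$. ∎

### B.7 Proof of Corollary 1

For (a), Theorem 1 applies with $Q=d^{O(1)}$ and $\lambda=2\log n$. Since $d\le n$, factors $d^{O(1)}$ are at most $\exp(O(\sqrt{\log n\log d}))$. Theorem 2 gives the lower bound.

Part (b) follows from Theorems 1 and 3(a).

For (c), sufficiency follows from (b). Theorem 3(a) shows that $\kappa$ and $b+1$ must be $n^{o(1)}$. Finally, suppose that $d\ge n^c$ along a subsequence, with $0<c\le1/100$. Restrict the mechanism to $\lfloor n^c\rfloor$ zones. Theorem 2 then gives $\sigma^*\ge n^{\Omega(1)}$ along that subsequence. ∎
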